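# Exact one-step generators for contractive samplers: a Caffarelli theorem without reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Multistep consistency sampling alternates a Lipschitz network with injections of fresh Gaussian noise. We prove that, in the contractive regime analysed by Lyu, Chen and Feng, the injections can be removed exactly. For any number of steps, the output has the same law as one evaluation of the network at $T(\xi)$, where $\xi$ is a single standard Gaussian vector in $\mathbb R^d$ and the Lipschitz constant of $T$ is universal. The same method gives a form of Caffarelli's contraction theorem for non-reversible diffusions. If a drift is Lipschitz and strongly dissipative, its invariant law is a Lipschitz image of the $d$-dimensional Gaussian with a dimension-free constant. Our results (1) are equalities in law; (2) use a seed of dimension exactly $d$; and (3) need no gradient structure and no log-concavity. The proof extracts independent signs from the seed, feeds them to a random polynomial field that imitates the missing noise, and corrects the remaining density error.

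## 1 Introduction

Consistency Models (CMs; Song et al., 2023) generate a sample with one network evaluation. They can also be run for several steps, with fresh noise added before each evaluation. Lyu et al. (2023) gave the first convergence guarantee for both modes, assuming that the network is $L_f$-Lipschitz. Their multistep sampler uses a noise level at which each step is a $\frac12$-contraction. It has a smaller error bound than their one-step sampler, and it needs training only up to a time of order $\log(2L_f)$.

Is this an advantage of multistep sampling as such, or can a one-step generator with a comparable Lipschitz constant always do the same? A $k$-step sampler is a Lipschitz function of $kd$ Gaussian variables, while a one-step generator has only $d$.

In continuous time this is a basic question about diffusions. A contractive noisy iteration becomes
$$dX_t=b(X_t)\,dt+\sqrt2\,dB_t\tag{1}$$
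with a dissipative drift $b$. If $b=-\nabla V$, Caffarelli's theorem says that the invariant law is a Lipschitz image of the standard Gaussian $\gamma_d$, with a dimension-free constant. But a learned vector field is rarely a gradient. The invariant density then has no formula, and no convexity is available.

### 1.1 Our contributions

We answer both questions. For the diffusion we assume only the following.

**A1** The drift $b$ is $\beta$-Lipschitz.

**A2** For some $\alpha>0$, $\langle b(x)-b(x'),x-x'\rangle\le-\alpha|x-x'|^2$ for all $x,x'$.

**Theorem 1** (informal). *Under A1 and A2, the invariant law of (1) is the image of $\gamma_d$ under a map $\mathbb R^d\to\mathbb R^d$ with Lipschitz constant at most $C(\beta/\alpha)/\sqrt\alpha$. The output law of contractive multistep consistency sampling is the image of $\gamma_d$ under a map with Lipschitz constant at most $CL_f$. Neither bound depends on $d$ or on the number of steps.*

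**Every multistep guarantee is a one-step guarantee.** The two laws are equal, so bounds in any metric transfer without loss, as do the probabilities of rare events.

**One noise level certifies a one-step generator.** Suppose the exact consistency function is Lipschitz with a suitable constant at a single finite time. Then the target has an exact Lipschitz one-step generator, whatever the probability flow does at later times (Corollary 4).

**Comparison of the whole spectrum.** The invariant law of (1) is easily seen to be a Lipschitz image of Wiener measure. This bounds only the first nonzero eigenvalue of its weighted Laplacian, because the Ornstein–Uhlenbeck eigenvalues on Wiener space have infinite multiplicity. An exact map from $\gamma_d$ bounds all of them (Corollary 6).

### 1.2 Prior works

**Consistency models.** Li et al. (2024) study consistency training when the exact flow maps are Lipschitz. Chen et al. (2025) analyse multistep sampling under weak assumptions on the data, and Spagnoletti et al. (2026) study its stability and noise schedules. These works bound the errors of given samplers. We compare the laws that the two kinds of sampler can produce. Salmona et al. (2022) prove limitations of Lipschitz generators that hold for every seed dimension.

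**Lipschitz transport from the Gaussian.** Caffarelli (2000) treats strongly log-concave targets. The heat flow map of Kim and Milman (2012) also handles Gaussian mixtures with bounded mixing measure and bounded or log-Lipschitz perturbations, under various further hypotheses (Neeman, 2022; Mikulincer and Shenfeld, 2023; Fathi et al., 2024). Gwóźdź (2026) obtains the log-Lipschitz case for the Brenier map. These results start from structural information on the density. The Brownian transport map of Mikulincer and Shenfeld (2024) uses an infinite-dimensional source. For contractive non-reversible dynamics, transport and Poincaré inequalities are known (Djellout et al., 2004; Monmarché, 2022). We know of no earlier dimension-free Lipschitz map from $\gamma_d$ in that setting.

**Ideas that we borrow.** Folding a seed with tent maps to obtain more noise appears in Bailey and Telgarsky (2018), who approximate uniform laws in Wasserstein distance. Imitating a noise source by a random codebook is soft covering (Wyner, 1975). Following a partition function as a martingale in its disorder goes back to Comets and Neveu (1995). We also use the heat flow map for small corrections, a Knothe-type rearrangement for tails, and a discrete form of the shift formula of Wang (2014). The new ingredients are a folding whose branches combine into smooth diffeomorphisms, and a Lipschitz soft covering estimate that is uniform in space.

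## 2 Preliminary

### 2.1 Multistep consistency sampling

Let $p_t$ be the law at time $t$ of the Ornstein–Uhlenbeck process started from the data, and let $\delta\ge0$ be the early stopping time. Let $f_\theta(\cdot,t)$ be a consistency model. Given times $t_1,\dots,t_k$ and independent $\xi_j\sim\gamma_d$, multistep sampling computes
$$u_1=\xi_1,\qquad u_j=a_jf_\theta(u_{j-1},t_{j-1})+\sqrt{1-a_j^2}\;\xi_j,\qquad a_j=e^{-(t_j-\delta)}.\tag{2}$$
It returns $f_\theta(u_k,t_k)$, whose law we call $q_k$. The schedule of Lyu et al. (2023) has $t_j\ge\log(2L_f)+\delta$, that is, $a_jL_f\le\frac12$.

### 2.2 One-step generators

For a probability measure $p$ on $\mathbb R^d$, define
$$\mathcal L(p)=\inf\{\operatorname{Lip}(T):\ T:\mathbb R^d\to\mathbb R^d,\ T\sharp\gamma_d=p\}.$$
By the Arzelà–Ascoli theorem, a finite infimum is attained and $\mathcal L$ is lower semicontinuous under weak convergence.

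A single noise injection can already destroy log-concavity. Let $G(y)=(y,|y|)/\sqrt8$, which is $\frac12$-Lipschitz, and let $p=(G\sharp\gamma_1)*\gamma_2$. At $x=(0,t)$ with $t>0$, the posterior density of $y$ is proportional to $\exp(t|y|/\sqrt8-5y^2/8)$. Hence $\partial_1^2\log p(0,t)$ grows like $t^2$.

## 3 Main Results

Both parts of Theorem 1 follow from one general criterion. Notation is collected in Appendix A.

### 3.1 Assumptions

Fix $\lambda\ge1$. A *guide* is a smooth vector field $v$ on $\mathbb R^d$ with
$$v(0)=0,\qquad\|\nabla v\|\le\lambda,\qquad|\nabla\operatorname{div}v|\le\lambda\sqrt d,\qquad\langle v(x),x\rangle\ge|x|^2/\lambda.$$

**Assumption 1** (tame tails). The probability density $p$ is positive and locally Lipschitz. For some guide $v$ and almost every $x$,
$$|\nabla\log p(x)|\le\lambda(|x|+\sqrt d),\qquad\langle v(x),\nabla\log p(x)\rangle\le\lambda d-|x|^2/\lambda.$$

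We call such a density *$\lambda$-tame*. Mixtures of $\lambda$-tame densities with a common guide are $\lambda$-tame. This assumption still allows well-separated modes inside a ball of radius $O(\sqrt d)$.

**Assumption 2** (a sampler with many inputs). There is a $C^2$ map $F:\mathbb R^n\to\mathbb R^d$ of the variable $\xi=(y,z)\in\mathbb R^{n-d}\times\mathbb R^d$ with the following properties.

- (a) $|F(0)|\le\lambda\sqrt d$ and $|F(\xi)-F(\xi')|\le|A(\xi-\xi')|$, where $A$ is a matrix with $\|A\|\le\lambda$ and $\|A\|_{\rm HS}\le\lambda\sqrt d$.
- (b) $\|\partial_zF-I\|\le\frac14$.
- (c) For all $\xi$ and $0<s\le1$, the density $\ell_s(\cdot|\xi)$ of $F(\xi+\sqrt s\,\Xi)$, $\Xi\sim\gamma_n$, is positive and locally Lipschitz, and
$$|\nabla_x\log\ell_s|^2\le\frac{\lambda^2}s\Big(d+\log\frac{s^{-d/2}}{\ell_s}\Big).$$
- (d) $n\le e^{d^4}$, $\|\nabla^2F\|\le e^{d^4}$ and $W_1(F\sharp\gamma_n,p)\le e^{-d^3}$.

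By (b) and a change of variables in $z$, we have $\ell_s\le s^{-d/2}$. The very weak bounds in (d) leave room to discretize and mollify a given sampler. Neither application below needs any smoothness beyond a Lipschitz condition.

### 3.2 An exact generator with a $d$-dimensional seed

**Theorem 2** (see Appendix B). *Under Assumption 1, $\mathcal L(p)\le C(\lambda,d)$. Under Assumptions 1 and 2, $\mathcal L(p)\le C(\lambda)$.*

The proof has four stages.

1. A Lipschitz folding turns the seed into a Gaussian vector $Z$ together with $O(d)$ independent signs. A sign is erased when the corresponding coordinate of $Z$ is large.
2. A random polynomial of the signs supplies the missing inputs of $F$. For each value of the signs, the output is a diffeomorphic image of $Z$, so the folds create no jumps in the density.
3. The average of these densities matches $p$ to relative error $O(d^{-10})$, uniformly on a large ball.
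4. A heat flow map removes this error, and a rearrangement along the guide corrects the tails.

### 3.3 Multistep sampling is exactly one-step sampling

**Theorem 3** (see Section C.1). *Suppose each $f_\theta(\cdot,t_j)$ is $L_f$-Lipschitz with $L_f\ge1$, and $a_jL_f\le\frac12$ for $2\le j\le k$. Then there is a map $T:\mathbb R^d\to\mathbb R^d$, with Lipschitz constant bounded by a universal constant, such that*
$$q_k=f_\theta(T(\cdot),t_k)\,\sharp\,\gamma_d.$$

The network need not be accurate or self-consistent. When it is, the multistep error bound of Lyu et al. (2023) is attained by one evaluation of the same network after a change of seed.

**Corollary 4** (see Section C.1). *Let $p_\delta$ have a finite second moment. Suppose that, for one time $t$, an $L$-Lipschitz map sends $p_t$ to $p_\delta$, where $L\ge1$ and $Le^{-(t-\delta)}\le\frac12$. Then $\mathcal L(p_\delta)\le CL$ for a universal constant $C$.*

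### 3.4 A Caffarelli theorem for non-reversible diffusions

**Theorem 5** (see Sections C.2 and C.3). *Under A1 and A2, the invariant law $\pi$ of (1) satisfies*
$$\mathcal L(\pi)\le C(\beta/\alpha)/\sqrt\alpha,$$
*where $C(\cdot)$ does not depend on the dimension.*

Let $\lambda_0(\mu)\le\lambda_1(\mu)\le\dots$ be the min–max eigenvalues of the form $\int|\nabla f|^2d\mu$ on $L^2(\mu)$. Composing test functions with the transport map, as in Milman (2018), gives the following.

**Corollary 6.** *Under A1 and A2, $\lambda_j(\pi)\ge\alpha\,C(\beta/\alpha)^{-2}\lambda_j(\gamma_d)$ for every $j$.*

## 4 Conclusion

We showed that contractive multistep consistency samplers and contractive diffusions have exact one-step generators with dimension-free Lipschitz constants. In this regime, fresh noise enlarges the class of Lipschitz-generated laws by at most a constant factor in the Lipschitz bound.

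Three limitations remain. First, our constants are large. We do not know whether the dependence on $\beta/\alpha$ is necessary; for gradient drifts the constant is one. Second, Theorem 3 uses the contraction factor $\frac12$, and we do not treat general iterations with factors close to one. Third, these are existence results. The map $T$ is not the probability flow map, and we give no procedure for training it.

## A Common Symbols

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator or multilinear norm, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.
- $B(r)$ is the centred ball of radius $r$, $\varphi$ is the density of $\gamma_d$, and $\sharp$ denotes push-forward.
- In Appendix B, the constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $\lambda$, unless stated otherwise. They may change from line to line.

We use the following standard consequence of Jensen's inequality. Suppose $\mathbb E_Pe^{tU}\le e^{t^2s^2/2}$ for all real $t$, and $dQ/dP\le e^{\mathcal E}$. Then
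$$\mathbb E_QU\le s\sqrt{2\mathcal E}.\tag{3}$$
If $U\in\mathbb R^d$ and every unit marginal of $U$ satisfies the hypothesis, then $\mathbb E_Q|U|\le Cs\sqrt{d+\mathcal E}$.

## B Proofs

### B.1 Correcting a small density error

Let $P_t$ be the Ornstein–Uhlenbeck semigroup. We use the following known bound for the heat flow map (Kim and Milman, 2012; Neeman, 2022; Mikulincer and Shenfeld, 2023). Let $f$ be Lipschitz and bounded above and below by positive constants. If $\nabla^2\log P_tf\preceq\kappa(t)I$ for all $t>0$, then the probability measure proportional to $f\gamma_d$ has $\mathcal L\le\exp\int_0^\infty\kappa(t)\,dt$.

**Lemma 7.** *Let $L=\mathcal L(q)<\infty$, and let $f$ be $\Lambda$-Lipschitz with $1\le f\le1+\varepsilon$. Then the probability measure proportional to $fq$ has $\mathcal L\le5L(2+L\Lambda)^\varepsilon$.*

*Proof.* Write $q=T\sharp\gamma_d$ with $\operatorname{Lip}(T)=L$. Put $g=f\circ T$ and $\Lambda'=2+L\Lambda$. Gaussian integration by parts gives
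$$\nabla^2\log P_tg\preceq\|\nabla^2P_tg\|\,I\preceq\min\Big\{\frac{\Lambda'e^{-2t}}{\sqrt{1-e^{-2t}}},\ \frac{\varepsilon e^{-2t}}{1-e^{-2t}}\Big\}I.$$
Splitting at $t=\Lambda'^{-2}$, the integral is at most $\sqrt2+\varepsilon\log\Lambda'$. Compose the resulting heat flow map with $T$. ∎

### B.2 Correcting the tails

Let $\phi_t$ be the flow of the guide and $J_t=\det\nabla\phi_t$. For $t\ge0$ we have $e^{t/\lambda}|x|\le|\phi_tx|\le e^{\lambda t}|x|$. For all $t$ we have $|\partial_t\log J_t|\le\lambda d$ and $|\nabla\log J_t|\le\sqrt d\,e^{\lambda|t|}$.

Every tame density satisfies
$$e^{-C(d+|x|^2)}\le p(x)\le e^{Cd-c|x|^2}.\tag{4}$$
Indeed, the gradient bound gives $|\log p(x)-\log p(0)|\le C(d+|x|^2)$. Following the flow backwards from $x$ to $B(\lambda\sqrt{2d})$ gives $\log p(x)\le\log p(0)+Cd-c|x|^2$. Since $\int p=1$, these two bounds force $|\log p(0)|\le Cd$.

**Lemma 8.** *There is $R_1=R_1(\lambda)$ with the following property. Let $p,\tilde p$ be $\lambda$-tame with the same guide, and suppose $|\tilde p/p-1|\le\varepsilon:=1/(R_1d)$ on $B(R_1\sqrt d)$. Then $\mathcal L(p)\le C(1+\mathcal L(\tilde p))^2$.*

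*Proof.* Define the mass beyond $x$ on its orbit by
$$m(x)=\int_0^\infty p(\phi_tx)J_t(x)\,dt,$$
and define $\tilde m$ from $\tilde p$ in the same way. Take $r_0=C\sqrt d$ large. For $|x|\ge r_0$ and $t\ge0$, the logarithm of the integrand has $t$-derivative $\asymp-|\phi_tx|^2$ and $x$-gradient at most $Ce^{2\lambda t}|x|$. Together with (4), this gives
$$m(x)\asymp p(x)/|x|^2,\qquad|\nabla\log m(x)|\le C|x|,\qquad-\log m(x)\asymp|x|^2.$$
The same bounds hold for $\tilde m$.

Consider the equation
$$m(\phi_\tau x)J_\tau(x)=\tilde m(x).\tag{5}$$
The logarithm of the left side has $\tau$-derivative $-(p/m)(\phi_\tau x)\asymp-|\phi_\tau x|^2$, as long as $|\phi_\tau x|\ge r_0$. Choose first a large constant $t_*$, and then $r_1=C\sqrt d$ large. For $|x|\ge r_1$, the left side exceeds the right at $\tau=-t_*$ and is smaller at $\tau=t_*$. So (5) has a unique solution $\tau(x)$, and
$$|\tau(x)|\le t_*,\qquad|\nabla\tau(x)|\le C/|x|.$$

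On the annulus $r_1\le|x|\le2r_1$, the parts of $m$ and $\tilde m$ that come from outside $B(R_1\sqrt d)$ have relative size at most $e^{-cR_1^2d}\le\varepsilon$, if $R_1$ is large. Hence $\tilde m/m=1+O(\varepsilon)$ and $\tau=O(\varepsilon/d)$ on this annulus.

Let $\chi$ be a smooth radial cutoff, equal to $0$ on $B(r_1)$ and to $1$ outside $B(2r_1)$. The map $S(x)=\phi_{\chi(x)\tau(x)}(x)$ is $C$-Lipschitz and preserves orbits. Use coordinates $x=\phi_s\omega$ with $|\omega|=1$. Up to a factor depending only on $\omega$, the two measures have densities $P(s)=p(\phi_s\omega)J_s(\omega)$ and $\tilde P(s)=\tilde p(\phi_s\omega)J_s(\omega)$ on each orbit. Differentiating (5) along the orbit gives
$$1+\partial_s\tau=\tilde P(s)/P(s+\tau).$$
This quantity is positive, and it equals $1+O(\varepsilon)$ on the annulus. Thus $s\mapsto s+\chi\tau$ is an increasing bijection, and $S\sharp(f\tilde p)=p$ for
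$$f=\big(1+\chi\,\partial_s\tau+\tau\langle v,\nabla\chi\rangle\big)\frac{P(s+\chi\tau)}{\tilde P(s)}.$$
Here $f=p/\tilde p$ on $B(r_1)$, $f=1$ outside $B(2r_1)$, and $f=1+O(\varepsilon)$ everywhere. Substituting the formula for $\partial_s\tau$ and using the gradient bounds above shows that $f$ is $C\sqrt d$-Lipschitz. Apply Lemma 7 to a constant multiple of $f$, and compose with $S$. ∎

### B.3 Extracting independent signs

Fix a smooth $\psi_0:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $R\ge1$ put $\psi(t)=\psi_0(t/R)$.

**Lemma 9.** *Let $Z\sim\gamma_d$, and let $\sigma\in\{\pm1\}^{K\times d}$ be uniform and independent of $Z$. The law of*
$$\big(Z,\ (\sigma_{ai}\psi(Z_i))_{a\le K,\,i\le d}\big)$$
*is the image of $\gamma_d$ under a $C(K,R)$-Lipschitz map.*

*Proof.* By taking products, it suffices to treat $d=1$. List the $2^K$ sign vectors with equal weights, and split one entry into two entries of half the weight. The list now has odd length.

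Cut $[-2R,2R]$ into consecutive intervals whose Gaussian masses are proportional to these weights. Map each interval monotonically onto $[-2R,2R]$, sending normalized Gaussian measure to normalized Gaussian measure. Alternate the orientations, starting with an increasing piece, and use the identity outside $[-2R,2R]$. This defines a continuous map $z(\cdot)$ that preserves $\gamma_1$. It is Lipschitz because the Gaussian density is bounded above and below on $[-2R,2R]$.

On the interval labelled $\sigma$, output $(z,\sigma\psi(z))$. Outside $[-2R,2R]$, output $(z,0)$. The pieces agree at their endpoints because $\psi(\pm2R)=0$, and the output has the required law. ∎

### B.4 Uniform soft covering

Put $N=Kd$ and $\mathcal B=B(\sqrt{Rd})$. For $z\in\mathcal B$ define
$$Y=Y_\sigma(z)=(\sigma_{ai}\psi(z_i))\in\mathbb R^N,\qquad\omega=\omega_\sigma(z)=Y/|Y|.$$
At most $d/R$ coordinates of $z$ exceed $R$ in absolute value. So for $R\ge4$,
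$$|Y-\sigma|\le\sqrt{N/R},\qquad\tfrac12\sqrt N\le|Y|\le\sqrt N,\qquad\|\nabla_z\omega\|\le\frac C{R\sqrt d}.\tag{6}$$

**Proposition 10.** *Let Assumptions 1 and 2 hold, and let $\rho\ge1$. There is $K=K(\lambda,\rho)\ge\rho^2$ such that the following holds for all sufficiently large $R$, and then all sufficiently large $d$. There is a polynomial map $\Theta:\mathbb R^N\to\mathbb R^n$ for which the maps*
$$H^0_\sigma(z)=F\big(\Theta(\omega_\sigma(z))+(0,z/\sqrt2)\big),\qquad z\in\mathcal B,$$
*have these properties.*

1. *On the unit ball, $|A\Theta|+\|\nabla A\Theta\|\le C\sqrt N$. Moreover, $\|\nabla H^0_\sigma-I/\sqrt2\|\le0.19$ and $\|\nabla^2H^0_\sigma\|\le e^{Cd^4}$.*
2. *$\mathbb E_\sigma\exp(c|H^0_\sigma(0)|^2)\le e^{Cd}$.*
3. *The density $q^0$ of $H^0_\sigma(Z)$ on the event $\{Z\in\mathcal B\}$ satisfies $q^0=(1+O(d^{-10}))\,p$ on $B(\rho\sqrt d)$.*

*Proof.* Choose $I_0=C\rho^2d$ so that $e^{-I_0}\le e^{-d}p$ on $B(\rho\sqrt d)$, using (4). Below, $\epsilon_0$ is a small absolute constant and $C_0$ denotes absolute constants. We choose $K$ large in terms of $\lambda,\rho,\epsilon_0$, then $R$, then $d$.

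**Step 1: the field.** Let $\Gamma=\operatorname{diag}(I_{n-d},I_d/\sqrt2)$. For $1\le i\le N^5$, call the time interval $[1-2^{1-i},1-2^{-i}]$ *stage $i$*, and put $j_i=100+i$. Let $\bar t=1-2^{-N^5}$ be the final time.

Start from $\Theta_0=0$. During stage $i$, let
$$d\Theta_t(\omega)=\Gamma\,dW^{(i)}_t\,\omega^{\otimes j_i},$$
where the $W^{(i)}$ are independent $n\times N^{j_i}$ matrix Brownian motions. For a unit vector $\omega$, the process $\Theta_t(\omega)$ is a Brownian motion with covariance $\Gamma^2$. The cross-variation at two unit vectors is $\langle\omega,\omega'\rangle^{j_i}\Gamma^2dt$. We will take $\Theta=\Theta_{\bar t}$.

View the increment of $A\Gamma W^{(i)}$ during stage $i$ as a $j_i$-linear map. Use a $1/(2j_i)$-net in each argument, Gaussian concentration and Doob's inequality. The supremum over the stage of its multilinear norm then has expectation at most
$$C_02^{-i/2}\big(\|A\|_{\rm HS}+j_i\|A\|\sqrt N\big).$$
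Each derivative in $\omega$ costs a factor $j_i$, and the resulting series converge. So with probability at least $0.9$,
$$\sup_{|\omega|\le1}\big(|A\Theta_t|+\|\nabla A\Theta_t\|\big)\le C\sqrt N\tag{7}$$
holds for all $t$. With $A$ replaced by the identity, the same argument bounds the first two derivatives of $\Theta$ by $e^{d^4}$, with probability at least $0.9$.

By (6), (7) and Assumption 2(a,b), for every fixed shift $\eta\in\mathbb R^n$ the map
$$z\mapsto F\big(\Theta_t(\omega_\sigma(z))+(0,z/\sqrt2)+\eta\big)\tag{8}$$
has Jacobian within $\frac1{4\sqrt2}+C\sqrt K/R\le0.19$ of $I/\sqrt2$. This proves property 1. It also shows that (8) expands distances on $\mathcal B$ by a factor of at least $\frac12$. Hence the image of $\gamma_d|_{\mathcal B}$ under (8) has density at most $(2/\sqrt{2\pi})^d\le1$.

Since $\omega_\sigma(0)=\sigma/\sqrt N$, Assumption 2(a) and Markov's inequality give property 2 with probability at least $0.9$.

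**Step 2: a family of martingales.** Let $k_t(x|\xi)$ be $e^{-I_0}$ plus the density at $x$ of $F(\xi+\sqrt{1-t}\,\Gamma\Xi)$. With $s=(1-t)/4$, this density is an average of translates in $\xi$ of $\ell_{2s}$. Also $\ell_{2s}(x|\xi)=\mathbb E\,\ell_s(x|\xi+\sqrt s\,\Xi)$. Applying (3) to the $\xi$-gradient and Assumption 2(c) to the $x$-gradient gives
$$|\nabla_{x,\xi}\ell_{2s}|\le\frac C{\sqrt s}\,\ell_{2s}\sqrt{d+\log\frac{s^{-d/2}}{\ell_{2s}}}\le C\sqrt{\frac{I_0\log(1/s)}s}\,\big(\ell_{2s}+e^{-I_0}\big).$$
Therefore, for large $K$ and during stage $i$,
$$|\nabla_{x,\xi}\log k_t|^2\le Ni2^i.\tag{9}$$

For $x\in B(\rho\sqrt d)$ and $w\in\mathbb R^N$, define
$$\mathcal Z_t(x,w)=\mathbb E_{\sigma,Z}\Big[1_{\mathcal B}(Z)\,e^{\langle w,Y\rangle}\,k_t\big(x\,\big|\,\Theta_t(\omega)+(0,Z/\sqrt2)\big)\Big].$$
This is a positive continuous martingale in the randomness of the field. Let $Q=Q_{t,x,w}$ be the probability measure on $(\sigma,Z)$ obtained by normalizing the integrand. Itô's formula and (9) give
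$$\frac d{dt}\langle\log\mathcal Z\rangle_t\le Ni2^i\ \mathbb E_{Q\otimes Q}|\langle\omega,\omega'\rangle|^{j_i}.\tag{10}$$

Put $p_0(x)=\mathcal Z_0(x,0)$. Averaging over the signs gives
$$p_0(x)\le\mathcal Z_0(x,w)\le e^{|w|^2/2}p_0(x),\qquad\tfrac12e^{-I_0}\le p_0(x)\le2.$$

**Step 3: a stopping time.** Write $r=r(w)=(1+|w|^2)/N$. Stop the field at the first time at which (7) fails, or at which the bound
$$\big|\log\big(\mathcal Z_t(x,w)/\mathcal Z_0(x,w)\big)\big|\le Nr^{11}\tag{11}$$
fails for some $x\in B(\rho\sqrt d)$ and some $w$ with $r\le\epsilon_0$. By continuity, both bounds hold up to and including that time. We claim that, up to that time, for all $w$,
$$\big|\log\big(\mathcal Z_t(x,w)/p_0(x)\big)\big|\le2Nr.\tag{12}$$
For $r\le\epsilon_0$ this follows from (11). For $r>\epsilon_0$, use (6) and the density bound for (8):
$$\tfrac12e^{-I_0}\le\mathcal Z_t(x,w)\le2\,\mathbb E_\sigma e^{\langle w,\sigma\rangle+|w|\sqrt{N/R}}\le2e^{|w|^2+N/(2R)}.$$
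This implies (12) as soon as $I_0+2+N/(2R)\le N\epsilon_0$.

Now let $r(w)\le\epsilon_0$. For a unit vector $e$ and real $u$, (12) gives
$$\mathbb E_Qe^{u\langle e,Y\rangle}=\frac{\mathcal Z_t(x,w+ue)}{\mathcal Z_t(x,w)}\le e^{6Nr+4u^2}.$$
Take $e=\omega'$ and use $|Y|\ge\frac12\sqrt N$. Chernoff's bound gives
$$(Q\otimes Q)\big(|\langle\omega,\omega'\rangle|\ge u\big)\le2e^{6N r-Nu^2/64}.$$
Since $Nr\ge1$, it follows that
$$\mathbb E_{Q\otimes Q}|\langle\omega,\omega'\rangle|^{100+i}\le C_02^{-i}r^{50}+2e^{-N/300}\le C_0r^{50}i^{-8}.$$
The last inequality uses $i\le N^5$ and $N$ large. By (10), the stopped process $\log\mathcal Z(x,w)$ has quadratic variation at most $C_0Nr^{50}i^{-7}$ over stage $i$.

**Step 4: the bound (11) is unlikely to fail.** Fix a stage $i$ and a number $\bar r=2^l/N\le\epsilon_0$, with $l\ge0$ an integer. Consider the parameters $(x,w)$ with $\bar r\le r(w)\le\min(2\bar r,\epsilon_0)$, and put $a=N\bar r^{11}/(10i^2)$.

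The process $\log\mathcal Z$ is a local martingale minus half its quadratic variation. Over the stage, this variation is at most $a$. So for fixed $(x,w)$, the probability that the stopped process moves by more than $a$ during the stage is at most
$$2\exp\big(-Ni^3\bar r^{-28}/C_0\big).$$
By (6) and (9), $\log\mathcal Z_t$ is $2\sqrt{Ni2^i}$-Lipschitz in $(x,w)$. The parameters lie in a ball of radius $2\sqrt N$ and dimension at most $2N$. They therefore have a net of mesh $a/(2\sqrt{Ni2^i})$ with at most $\exp\big(C_0N(i+\log(1/\bar r))\big)$ points.

For small $\epsilon_0$, a union bound over these nets, over $i$ and over $l$ has total failure probability at most $0.1$. Outside this event, every increment within a stage is at most $3a$. Summing over the stages bounds the left side of (11) by $\frac12Nr^{11}$, so the stopping is not caused by (11).

Combining this with Step 1, we can fix a realization for which properties 1 and 2 hold and (11) holds at time $\bar t$. Taking $w=0$,
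$$\mathcal Z_{\bar t}(x,0)=(1+O(N^{-10}))\,p_0(x)\qquad\text{on }B(\rho\sqrt d).\tag{13}$$

**Step 5: identifying the two sides of (13).** Let $p_F=\ell_1(\cdot|0)$ be the density of $F\sharp\gamma_n$. For large $R$ we have $\gamma_d(\mathcal B^c)\le e^{-Rd/4}$, and so $p_0=p_F+O(e^{-I_0})$.

Both $p$ and $p_F$ are $e^{Cd}$-Lipschitz. Compare each with its Gaussian mollification at scale $\epsilon=e^{-d^2/2}$. This gives
$$\|p-p_F\|_\infty\le e^{Cd}\epsilon+\epsilon^{-d-1}W_1(p,p_F)\le e^{-d^2/3}.$$

Up to $e^{-I_0}$, the left side of (13) is the average density of the images under (8), with the random shift $\eta=\sqrt{1-\bar t}\,\Gamma\Xi$. If $|\eta|\le1$, the map (8) sends the origin into $B(C\sqrt N)$. For large $R$, each $x\in B(\rho\sqrt d)$ therefore has exactly one preimage $z$, in the interior of $\mathcal B$. The density at $x$ is $\varphi(z)$ divided by the Jacobian determinant, and it is $e^{Cd^4}$-Lipschitz in $\eta$. For every $\eta$ the density is at most $1$. Since $\mathbb E|\eta|\le2^{-N^5/2}\sqrt n$, we obtain $\mathcal Z_{\bar t}(x,0)=q^0(x)+O(e^{-I_0})$. Property 3 follows. ∎

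### B.5 Proof of Theorem 2

**Fixed dimension.** By (4), there is a centred Gaussian density $g_0$ with covariance $CI$ such that $p/g_0$ is bounded and Lipschitz, with constants depending on $\lambda$ and $d$. The mixture $\tilde p=(1-\epsilon)p+\epsilon g_0$ is tame, with a parameter independent of $\epsilon$. Choose $\epsilon=\epsilon(\lambda,d)$ small enough for Lemma 8 to apply. Lemma 7, applied to a constant multiple of $\tilde p/g_0$, bounds $\mathcal L(\tilde p)$. This proves the first assertion. From now on we may assume that $d$ is large.

**Choice of constants.** Fix $c_1\le1$ and $C_1$, depending only on $\lambda$, and put $E(x)=e^{C_1d-c_1|x|^2}$. We choose them so that $p\le E$ and so that (15) below holds. Put $M=\sqrt{2/c_1}$. The remaining constants are chosen large in the order $R_1,K',\rho,K,R$, and all depend only on $\lambda$. Let $H^0_\sigma$ be given by Proposition 10.

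**The generator.** Proposition 10 gives no control outside a ball. To obtain control there, we let a rare set of sign patterns produce a wide Gaussian.

Take further independent signs $\sigma'\in\{\pm1\}^{K'\times d}$. Let $\vartheta(z)\in[0,1]$ be a fixed smooth function of $\log(|z|/\sqrt d)/\log R$, equal to $1$ for $|z|\le R^{1/4}\sqrt d$ and to $0$ for $|z|\ge R^{1/3}\sqrt d$. Set
$$u(z)=5-\frac{\vartheta(z)}d\sum_{a,i}\big(1-\sigma'_{ai}\psi(z_i)\big).$$
Direct differentiation gives
$$|\nabla u|\le\frac{\delta_R}{|z|+\sqrt N},\qquad\|\nabla^2u\|\le\frac{\delta_R}{|z|^2+N},\tag{14}$$
where $\delta_R\to0$ as $R\to\infty$, uniformly in $d$.

Choose three smooth monotone functions, each constant outside the indicated interval:

- $\chi$ falls from $1$ to $0$ on $[1,2]$;
- $\zeta$ rises from $0$ to $1$ on $[2,3]$;
- $\mu$ rises from $1$ to $M$ on $[3,4]$.

Define
$$H(z)=\mu(u)\frac z{\sqrt2}+\chi(u)\Big(H^0_\sigma(z)-\frac z{\sqrt2}\Big).$$
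For $|z|\ge R^{1/3}\sqrt d$ this equals $Mz/\sqrt2$, so $H$ is defined on all of $\mathbb R^d$.

By property 1, $|H^0_\sigma(z)-z/\sqrt2|\le C\sqrt N+0.19|z|$. With (14), this gives $\|\nabla H-\mu(u)I/\sqrt2\|\le0.2$ for large $R$. So for each choice of the signs, $H$ is a $C^2$ diffeomorphism of $\mathbb R^d$ with a $2$-Lipschitz inverse. Put
$$h(x)=\frac{\varphi(z)}{\det\nabla H(z)}\le e^{-|z|^2/2},\qquad z=H^{-1}(x).$$
Then $H(Z)$ has density $q=\mathbb Eh$. Here and below, $\mathbb E$ averages over all the signs, and $u$ is evaluated at $H^{-1}(x)$.

Regard $H$ as a function of $z$, $(\sigma_{ai}\psi(z_i))$ and $(\sigma'_{ai}\psi(z_i))$. Its derivatives in these variables are bounded independently of $d$. Indeed, $\omega$ and $u$ have derivatives of order $d^{-1/2}$, and these multiply factors of order at most $\sqrt d$. Lemma 9, with $K+K'$ signs per coordinate, gives $\mathcal L(q)\le C$.

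**Comparison with a tame density.** Put $q_s=\mathbb E[\zeta(u)h]$ and $\tilde p=p+q_s$. We show that $q/\tilde p$ is uniformly close to $1$.

If $u\le3$, then $|x|\le|z|+|H^0_\sigma(0)|$. So for small $c$,
$$h(x)\le\exp\big(c|H^0_\sigma(0)|^2-c|x|^2/2\big).$$
By property 2, for every $\sigma'$,
$$\mathbb E_\sigma[1_{u\le3}\,h(x)]\le E(x).\tag{15}$$

Call $\sigma'$ *rare* if it has fewer than $2.5d$ negative entries. This has probability $\pi_*\le2^{-K'd}(eK')^{3d}$. On $\mathcal B$, replacing $\psi$ by $1$ changes $u$ by at most $K'/R\le1$. This has two consequences.

- If $\sigma'$ is not rare, then $u\le1$ and $H=H^0_\sigma$ on $B(R^{1/4}\sqrt d)$. For large $R$, this ball contains the preimage of $B(\rho\sqrt d)$.
- If every entry of $\sigma'$ is $+1$, then $u\ge4$ everywhere. Therefore
$$q_s(x)\ge g(x):=2^{-K'd}(\pi M^2)^{-d/2}e^{-c_1|x|^2/2}.$$

We have $\pi_*E\le e^{-d}g$ for $|x|^2\ge Cd\log K'$. By (4), $\pi_*E\le e^{-d}p$ for $|x|^2\le cK'd$. For large $K'$ these two regions cover $\mathbb R^d$. Choosing $\rho$ large next, we obtain
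$$\pi_*E\le e^{-d}\tilde p\ \text{ everywhere},\qquad E\le e^{-d}\tilde p\ \text{ outside }B(\rho\sqrt d).\tag{16}$$

By (15), $q-q_s=(1-\pi_*)q^0+O(\pi_*E)$ inside $B(\rho\sqrt d)$. Outside this ball, both $q-q_s$ and $p$ lie between $0$ and $E$. Property 3 and (16) now give
$$q=(1+O(d^{-10}))\,\tilde p\qquad\text{on }\mathbb R^d.\tag{17}$$

On $B(M\sqrt{Rd})$, the ratio $\tilde p/q$ is $e^{Cd^4}$-Lipschitz by property 1. Outside this ball, $q=q_s$ is the density of $MZ/\sqrt2$, and the ratio $1+p/q$ has gradient at most $e^{Cd}$. Apply Lemma 7 with $\varepsilon=O(d^{-10})$ and $\Lambda=e^{Cd^4}$. It shows that the normalization of $\tilde p$ has $\mathcal L\le C$.

**Removing the added tails.** Where $u>2$, we have $H(z)=\nu(z)z$ with $\nu=\mu(u)/\sqrt2$, and
$$\log h=-\tfrac12|z|^2-d\log\nu-\log\big(1+\langle z,\nabla\nu\rangle/\nu\big)+\text{const}.$$
By (14), in this region
$$\nabla_x\log h=-x/\nu^2+O\big(\delta_R(|x|+\sqrt d)\big).$$
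The term of $\nabla q_s$ that contains $\zeta'$ is at most $C\,\mathbb E[1_{2\le u\le3}h]$. By (15) and (16), this is at most $Ce^{-d}\tilde p$.

So the normalization of $\tilde p$ is $\lambda'$-tame, with the same guide as $p$. For large $R$ and $d$, the parameter $\lambda'\ge\lambda$ depends only on $\lambda$ and $M$. We may therefore take $R_1=R_1(\lambda')$ from Lemma 8 before choosing $K'$ and $\rho\ge R_1$.

On $B(R_1\sqrt d)$ only rare signs contribute to $q_s$. Hence $q_s\le\pi_*\le e^{-d}p$ there, if $K'$ is large. By (17), $\int\tilde p=1+O(d^{-10})$. Lemma 8 gives $\mathcal L(p)\le C$. ∎

## C Additional proofs

### C.1 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* The case $k=1$ is trivial. Let $s_k=\sqrt{1-a_k^2}\ge\sqrt3/2$. After a translation, (2) gives
$$u_k/s_k=z+G(y),\qquad z=\xi_k,\qquad y_i=\xi_{k-i},\qquad G(0)=0,$$
with $|G(y)-G(y')|\le\frac2{\sqrt3}\sum_{i\ge1}2^{-i}|y_i-y_i'|$. By Cauchy–Schwarz, $G$ is $\frac23$-Lipschitz and
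$$|G(y)-G(y')|^2\le\tfrac43\sum_i2^{-i}|y_i-y_i'|^2.\tag{18}$$
Let $p$ be the density of $z+G(y)$. We check both assumptions with a universal $\lambda$.

We have $\nabla\log p(x)=\mathbb E[G\mid z+G=x]-x$. By Jensen's inequality, the posterior of $y$ has density at most $\exp(\frac12\mathbb E|x-G|^2)$ relative to its prior. Gaussian concentration, (3) and (18) give
$$\big|\mathbb E[G\mid z+G=x]\big|\le\tfrac23|x|+C\sqrt d.$$
So Assumption 1 holds with $v(x)=x$. This settles bounded $d$.

For large $d$, set $y_i=0$ for $i>3d^3$, and mollify $G$ with a Gaussian at scale $e^{-2d^3}$. Call the result $\tilde G$, and let $F=z+\tilde G(y)$. Then (18) gives (a) and (d), and (b) is immediate.

For (c), note that $\ell_s$ is a mixture of Gaussians with covariance $sI$ and a random centre $U$. Given the output $x$, the conditional mean of $e^{|x-U|^2/(2s)}$ is $(2\pi s)^{-d/2}/\ell_s(x)$. Jensen's inequality then gives $|\nabla\log\ell_s|^2\le\frac2s\log(s^{-d/2}/\ell_s)$.

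Theorem 2 gives $\mathcal L(p)\le C$. Undoing the scaling and the translation proves the theorem. ∎

*Proof of Corollary 4.* Run (2) at the constant time $t$, with the given map in place of $f_\theta$. The update $q_k\mapsto q_{k+1}$ is a $\frac12$-contraction in $W_2$ and fixes $p_\delta$. So $q_k\to p_\delta$. Apply Theorem 3 and the lower semicontinuity of $\mathcal L$. ∎

### C.2 Transition densities of Euler chains

**Lemma 11.** *Consider the chain $X_{k+1}=X_k+hb_k(X_k)+\sqrt h\,\xi_k$, where $X_0$ is fixed and each $b_k$ is $\frac18$-Lipschitz. Let $m$ be a power of two with $\tau=mh\le1$. Let $g$ be the density of $X_m$, let $\bar x$ be the endpoint of the noiseless chain, and put $\mathcal E(x)=d+\log(\tau^{-d/2}/g(x))$. Then, with an absolute constant $C$,*
$$|\nabla\log g|\le C\sqrt{\mathcal E/\tau},\qquad\Big|\nabla\log g+\frac{x-\bar x}\tau\Big|\le C\sqrt{\tau\mathcal E},\qquad d\le\mathcal E\le C\Big(d+\frac{|x-\bar x|^2}\tau\Big).$$

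*Proof.* Write each increment $\sqrt h\,\xi_k$ as $z/m$ plus a part independent of the total $z=\sum_k\sqrt h\,\xi_k$. Grönwall's inequality gives
$$\|\partial_zX_m-I\|\le e^{1/8}/8\le\tfrac14.\tag{19}$$
Thus $g\le\tau^{-d/2}$. The corresponding bound holds over any shorter time.

Let $Q$ be the law of the chain conditioned on $X_m=x$. We claim that, for predictable matrices $M_k$ with $\|M_k\|\le1$,
$$\mathbb E_Q\Big|\sum_{k<m}\sqrt h\,M_k\xi_k\Big|\le C\sqrt{\tau\mathcal E}.\tag{20}$$
For $1\le i\le\log_2m$, consider the block $m(1-2^{1-i})\le k<m(1-2^{-i})$. On the history up to the end of this block, $Q$ has relative density at most $(2^{-i}\tau)^{-d/2}/g(x)\le e^{2i\mathcal E}$. Without conditioning, the block sum is subgaussian with variance parameter $2^{-i}\tau$. By the vector form of (3), the block contributes at most $C\sqrt{i2^{-i}\tau\mathcal E}$.

For the one remaining index, $\mathbb E_Qe^{|\xi_{m-1}|^2/2}\le h^{-d/2}/g(x)$. So it contributes at most $\sqrt{2h(\mathcal E+d\log m)}$. Summing proves (20).

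Write $g(x)$ as an integral over $X_1,\dots,X_{m-1}$, and shift each $X_k$ by $ka/m$, with $a\in\mathbb R^d$. Differentiating at $a=0$ gives
$$\nabla\log g(x)=-\frac1\tau\,\mathbb E_Qz+\mathbb E_Q\sum_{k<m}\sqrt h\,\frac km\,\nabla b_k(X_k)^{\top}\xi_k.$$
The first estimate follows from (20).

Let $\bar x_k$ be the noiseless chain. Apply (20) to partial sums and use Grönwall's inequality to get $\max_k\mathbb E_Q|X_k-\bar x_k|\le C\sqrt{\tau\mathcal E}$. Hence $|x-\bar x-\mathbb E_Qz|\le C\tau\sqrt{\tau\mathcal E}$, which gives the second estimate.

Finally, $\mathbb E|X_m-\bar x|\le2\sqrt{\tau d}$. So some point within $4\sqrt{\tau d}$ of $\bar x$ has $\mathcal E\le Cd$. By the first estimate, $\sqrt{\mathcal E}$ is $C/\sqrt\tau$-Lipschitz. This gives the third estimate. ∎

The function $u\mapsto u\sqrt{d+\log(\tau^{-d/2}/u)}$ is concave on $(0,\tau^{-d/2}]$. So the first estimate also holds when $X_0$ is random and independent of the noise.

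### C.3 Proof of Theorem 5

After translating and rescaling space and time, we may assume that
$$dX=b(X)\,dt+dB,\qquad b(0)=0,\qquad\beta=\tfrac18.$$
The new value of $\alpha$ depends only on the original ratio $\beta/\alpha$. In this section, constants depend only on $\alpha$.

For $h\le\alpha$ a negative power of two, the map $x\mapsto x+hb(x)$ is $\sqrt{1-\alpha h}$-Lipschitz. Let $\pi_h$ be the invariant law of the Euler chain. It has second moment at most $d/\alpha$, and it is an $\alpha^{-1/2}$-Lipschitz image of a standard Gaussian sequence. Synchronous coupling gives $W_1(\pi_h,\pi)\le C\sqrt{dh}$.

**Step 1: a gradient bound.** Apply Lemma 11 with $\tau=1$ and $X_0\sim\pi_h$. It shows that $\sqrt{d+\log(1/\pi_h)}$ is $C$-Lipschitz. By the moment bound, $\pi_h\ge e^{-Cd}$ somewhere in $B(C\sqrt d)$. Hence
$$\log\frac1{\pi_h(x)}\le C(d+|x|^2),\qquad|\nabla\log\pi_h(x)|\le C(\sqrt d+|x|).\tag{21}$$

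**Step 2: the density increases along the drift over short times.** Let $s\ge h$ be a sufficiently small negative power of two. We claim that for $|x|\ge C_s\sqrt d$,
$$\log\pi_h(x-sb(x))-\log\pi_h(x)\le-c_2s|x|^2,\tag{22}$$
where $c_2>0$ does not depend on $s$.

Put $x^-=x-sb(x)$, and let $D_r$ be the ball with centre $x^-$ and radius $\sqrt d+r$. By (21), $\pi_h(D_0)\ge\pi_h(x^-)e^{-C|x|\sqrt d}$. Let $\Phi$ be the standard normal distribution function. By Gaussian concentration, $\pi_h(D_0)=\Phi(-a)$ for some $a\ge c|x|$. Gaussian isoperimetry gives
$$\pi_h(D_r)\ge\Phi(-a+\sqrt\alpha\,r)\ge\pi_h(D_0)\,e^{a\sqrt\alpha r-\alpha r^2/2}.$$

Take $r=\eta s|x|$, where $\eta>0$ is small. From any point of $D_r$, the noiseless chain ends after time $s$ within $r+\sqrt d+Cs^2|x|$ of $x$. The third estimate of Lemma 11 bounds the transition density from that point to $x$ from below. By invariance,
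$$\log\frac{\pi_h(x)}{\pi_h(x^-)}\ge(c\eta-C\eta^2-Cs^2)\,s|x|^2-C|x|\sqrt d-Cd/s.$$
Choose $\eta$ small, then $s$ small, then $C_s$ large. This proves (22).

**Step 3: a pointwise bound.** Let $\tau$ be a small negative power of two, and suppose $h\le s=\tau^2$. Let $g(x',\cdot)$ be the transition density over time $\tau$, and let $\mathcal E_{x'}$ be the corresponding function from Lemma 11. Put
$$e=-b(x),\qquad\nu(dx')=g(x',x)\,\pi_h(dx')/\pi_h(x).$$
By Jensen's inequality and (21), $\int\mathcal E_{x'}(x)\,d\nu\le C|x|^2$ for $|x|\ge C_\tau\sqrt d$. Jensen's inequality also gives
$$\int\log\frac{g(x',x+se)}{g(x',x)}\,d\nu\le\log\frac{\pi_h(x+se)}{\pi_h(x)}.$$
By Lemma 11, along the segment from $x$ to $x+se$, the gradient $\nabla\log g(x',\cdot)$ changes by at most $C\big(s|e|/\tau+\sqrt{\tau\mathcal E_{x'}(x)}\big)$. Moreover, $\nabla\log\pi_h(x)=\int\nabla\log g(x',x)\,d\nu$. With (22), we conclude that
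$$\langle-b(x),\nabla\log\pi_h(x)\rangle\le(-c_2+C\sqrt\tau)|x|^2\le-\tfrac12c_2|x|^2\tag{23}$$
for $|x|\ge C\sqrt d$, once $\tau$ is fixed small enough.

Define $v(x)=\mathbb E[b(Z)-b(x+Z)]$ with $Z\sim\gamma_d$. This field is smooth, Lipschitz and strongly monotone, and $v(0)=0$. Gaussian integration by parts gives $|\nabla\operatorname{div}v|\le\sqrt d$, so $v$ is a guide. Since $|v+b|\le\sqrt d$, (21) and (23) show that $\pi_h$ is tame, uniformly in small $h$.

By (4) and (21), $\log\pi_h\to\log\pi$ locally uniformly. The two tameness inequalities are convex in the gradient, so they pass to the weak-$*$ limit. Thus $\pi$ satisfies Assumption 1. This settles bounded $d$.

**Step 4: the sampler.** For large $d$, mollify $b$ with a Gaussian at scale $e^{-2d^3}$. This preserves A1 and A2. Run its Euler chain from $0$ for time $Cd^3$, with a step $h\asymp e^{-3d^3}$ that is a power of two. Let $F$ be the endpoint as a function of the noise, and let $z$ be the total noise over the last unit of time.

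Contraction gives $|F(0)|\le1$, $\|\nabla^2F\|\le Ce^{2d^3}$ and $W_1(F\sharp\gamma_n,\pi)\le e^{-d^3}$. So (d) holds. Condition (b) is (19). For (c), absorb the mean $\xi$ into the drifts $b_k$, rescale space by $\sqrt s$, and apply the first estimate of Lemma 11 over the last unit of time.

It remains to check the weighted Lipschitz bound in (a). Let $U_0=0$ and $U_{k+1}=(1-h)U_k+\sqrt h\,\xi_k$. Each $U_k$ is a linear function of the noise, with operator norm at most $1$ and Hilbert–Schmidt norm at most $\sqrt d$. Write $\Delta$ for the difference between two noise sequences. Then
$$|\Delta(X-U)_{k+1}|\le(1-\alpha h/2)\,|\Delta(X-U)_k|+2h|\Delta U_k|.$$
So $|\Delta F|\le\sum_kw_k|\Delta U_k|$ for deterministic weights $w_k\ge0$ with $\sum_kw_k\le W:=1+4/\alpha$. By Cauchy–Schwarz,
$$|\Delta F|^2\le W\sum_kw_k|\Delta U_k|^2=:|A\Delta\xi|^2,\qquad\|A\|\le W,\qquad\|A\|_{\rm HS}\le W\sqrt d.$$
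Theorem 2 now gives $\mathcal L(\pi)\le C$. Undoing the rescaling gives the bound $C(\beta/\alpha)/\sqrt\alpha$. ∎
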